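\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}

\title{Local and Global Prediction of Random Fields on Networks:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random field on a large network is easier to predict one piece at a time.
Shalizi (2003) constructed a minimal sufficient predictor at each vertex, the
local causal state, and asserted that these states together predict the whole
network optimally. That assertion has no proof at full strength, because it is
false: it fails for a binary probabilistic cellular automaton on three
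vertices. I give a short proof of a corrected theorem. Under local dynamics
with propagation speed $c$, the causal states of the balls of radius $ch$ are
sufficient for the next $h$ steps of the network, and for its entire future if
the dynamics have memory $h$. The radius is the best possible for every $c$ and
$h$. The original conclusion, with single vertices, does hold for almost every
finite-alphabet, finite-memory rule on a finite graph.

\medskip\noindent
\textbf{Keywords:} networks, random fields, sufficient statistics, local causal
states, conditional independence
\end{abstract}

\tableofcontents

\section{Introduction}

When influence travels through a network at finite speed, each vertex has a
past and a future light-cone, and it is natural to forecast the second from the
first. Extending the causal states of time series \citep{CY,Knight},
\citet{Shalizi} identified two past cones whenever they give the same forecast,
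and called the resulting classes \emph{local causal states}. His Theorems 1 and
2 say that these are minimal sufficient statistics. His Theorem 3 (Global
Prediction), deduced from his Lemma 2 (Patch Composition), says that the local
states at one time are jointly sufficient for the future of the entire network.
I take this to be the main theorem of that paper, since it is the one which
passes from vertices to the network. Later forecasting work invokes it as the
reason for ignoring patches larger than a point \citep[Section 2.1]{LICORS}.

My aim was a simpler proof of that theorem. I cannot give one at full strength,
because the theorem is false. Take a path with three vertices. Let the two ends
toss fair coins at every tick, and let the middle display the parity of the
previous two tosses. Each past light-cone is then independent of the future, so
each local causal state is constant. Yet the past of the whole network
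determines the next value of the middle vertex.

The ingredients of this example are not new. It is a dynamical version of
Bernstein's three pairwise independent bits. In decentralized inference it is
well understood that locally sufficient statistics need some further
hypothesis, such as conditionally independent observations, to be globally
sufficient \citep[see][]{XuChen}. The closest earlier work is that of
\citet{RC}. They report that the additive cellular automaton Rule 90 has a
single local causal state, and conclude that the local causal states do not
faithfully generate its space-time patterns. Their observation already points
to the failure of composition, and rests on the same parity mechanism. The
example here is finite, can be checked by hand, and measures how large a repair
is needed.

The repair is to enlarge each vertex to a ball of radius $ch$, where $c$ is the
propagation speed and $h$ the horizon, and to state explicitly what it means
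for the dynamics to be local. The proof has one idea. The state of such a ball
gives the conditional law of each of the next $h$ values at its center, given
the values that precede it, and these conditional laws can be multiplied
together. Multiplying them is the usual factorization of a directed graphical
model \citep{Lauritzen}, applied to light-cones by \citet[Proposition
2.3]{Mixed}; the case $h=1$ is essentially their factorization. What is added
is that states taken at a \emph{single} time supply the factors for $h$ steps.
The argument uses no influence diagrams and no induction over patches, and it
treats finite and infinite graphs alike. No result of \citet{Shalizi} is
assumed.

Section \ref{sec:prelim} fixes the setting and recalls the standard facts to be
used. Section \ref{sec:main} constructs the causal states, gives the
counterexample, and proves the corrected theorem. Section \ref{sec:generic}
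recovers the original conclusion for generic discrete fields.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{The Graph and the Random Field}

Let $V$ be the finite or countable vertex set of an undirected graph with
distance $d$. Time runs over $\mathbb{Z}$ or $\mathbb{N}$. Each \emph{point}
$p=\pt{v}{s}$ carries a random variable $X(p)=X(v,s)$ with values in a standard
Borel alphabet. Fix an integer speed $c\ge 1$, and write
\[
\pt{u}{r}\preceq\pt{v}{s}\quad\Longleftrightarrow\quad d(u,v)\le c(s-r).
\]
This is a partial order, by the triangle inequality. Write $q\prec p$ when
$q\preceq p$ and $q\ne p$; then $q$ is strictly earlier than $p$.

The present time $t$ is fixed throughout. A \emph{patch} is a connected set $W$
of vertices. Its past $P^-(W)$ is the configuration on the points
$q\preceq\pt{w}{t}$, $w\in W$. Its future $P^+(W)$ is the configuration on the
points $q\succ\pt{w}{t}$, $w\in W$. For $W=\{v\}$ these are the light-cones
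$L^-(v)$ and $L^+(v)$ of \citet{Shalizi}. Let
\[
H=P^-(V),\qquad F=P^+(V)
\]
be the whole field up to time $t$ and after time $t$, respectively. Let
$F_\tau$ be the configuration at times $t+1,\dots,t+\tau$, so that $F_0$ is
empty.

\citet{Shalizi} describes $c$ informally, as a bound on the speed of
disturbances. I make this precise as follows.

\begin{definition}[Local Dynamics]
\label{def:local}
The field has \emph{local dynamics} if, for every point $p$ later than $t$,
\begin{equation}
\label{eq:local}
X(p)=f_p\big((X(q))_{q\prec p},\,\xi_p\big),
\end{equation}
where the $f_p$ are nonrandom, and $H$ and the noises $\xi_p$ are mutually
independent. The dynamics have \emph{memory} $m$ if each $f_p$ reads only
points at most $m$ steps earlier than $p$.
\end{definition}

The law of $H$ is arbitrary, and the rules may vary from point to point.
Deterministic and probabilistic cellular automata have memory $1$.

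\subsection{Conditional Independence}

All functions are measurable, and identities between random objects hold almost
surely. The symbol $\Prob(Y|A)$ denotes the regular conditional distribution of
$Y$ given $A$, regarded as a random probability measure. I use three standard
facts \citep[Chapter 6]{Kallenberg}. The first two are Doob's criterion and the
chain rule:
\begin{align}
A\indep Y\mid R &\iff \Prob(Y|A,R)=\Prob(Y|R), \label{eq:doob}\\
A\indep (U,Y)\mid R &\iff A\indep U\mid R\ \text{ and }\ A\indep Y\mid R,U.
\label{eq:chain}
\end{align}
The third is that if $\xi$ is independent of $A$, then $\Prob(g(A,\xi)|A)$ is
the law of $g(a,\xi)$, evaluated at $a=A$.

\subsection{Predictive Sufficient Statistics}

\begin{definition}[Sufficiency and Minimality]
A function $R$ of $A$ is \emph{sufficient} for predicting $Y$ from $A$ if
$\Prob(Y|A)=\Prob(Y|R)$, or equivalently if $A\indep Y\mid R$. It is
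\emph{minimal} if it is also a function of every sufficient statistic.
\end{definition}

This is the form of sufficiency used in the proofs of \citet{Shalizi}. It
implies the equality of mutual informations $I[Y;R]=I[Y;A]$, and is equivalent
to it when $I[Y;A]$ is finite.

\begin{lemma}
\label{lem:criterion}
A function $R$ of $A$ is sufficient for $Y$ if and only if $\Prob(Y|A)$ is a
function of $R$.
\end{lemma}

\begin{proof}
``Only if'' is immediate. Conversely, if $\Prob(Y|A)$ is a function of $R$, the
tower property gives
$\Prob(Y|R)=\mathbf{E}[\Prob(Y|A)\mid R]=\Prob(Y|A)$.
\end{proof}

\section{Construction and Composition of Optimal Local Predictors}
\label{sec:main}

\subsection{Minimal Local Sufficient Statistics}

A class of pasts with a common forecast can be labeled by that forecast. So we
may take the forecast itself as the state.

\begin{definition}[Causal State]
The causal state of a patch $W$ is
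\[
S(W)=\Prob\big(P^+(W)\,\big|\,P^-(W)\big).
\]
The \emph{local} causal states are $S(v)=S(\{v\})$, and the \emph{global}
causal state is $S(V)=\Prob(F|H)$.
\end{definition}

\begin{theorem}[Minimal Sufficiency]
\label{thm:minimal}
For any field and any patch, $S(W)$ is a minimal sufficient statistic for
predicting $P^+(W)$ from $P^-(W)$. It is unique up to relabeling.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:criterion}, a statistic is sufficient exactly when $S(W)$ is
a function of it. This gives both sufficiency and minimality. Any two minimal
statistics are functions of each other.
\end{proof}

This recovers Theorems 1 and 2 and Corollary 3 of \citet{Shalizi} in full. The
argument is classical: $S(W)$ generates the minimal splitting field of
\citet{McKean}; see also \citet{vPvS}.

\subsection{Failure of Composition for Single Vertices}

Fix $c,h\ge1$ and $0\le\eta<1/2$, and put $n=ch$. Take the path with vertices
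$-n,\dots,n$, with time in $\mathbb{Z}$. The \emph{parity field} is defined as
follows. The values $X(v,s)$ with $v\ne0$ are independent fair bits, called
coins, and
\begin{equation}
\label{eq:parity}
X(0,s)=X(-n,s-h)\oplus X(n,s-h)\oplus N_s .
\end{equation}
Here $\oplus$ is addition modulo $2$, and the $N_s$ are further independent
bits, each equal to $1$ with probability $\eta$. This field is stationary, and
it has local dynamics with speed $c$ and memory $h$. The example in the
introduction is the case $c=h=1$, $\eta=0$.

\begin{theorem}[Failure of Composition]
\label{thm:false}
In the parity field, the causal states of all patches $W\ne V$ are jointly
independent of the fair bit $X(0,t+h)$, whereas $H$ predicts that bit with
error probability $\eta$. Hence these states together are sufficient for
neither $F_h$ nor $F$, and they do not determine $S(V)$. If $h=1$, they are all
constant.
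\end{theorem}

\begin{proof}
Put $\alpha=X(-n,t)$ and $\beta=X(n,t)$. Let $K$ consist of all other values of
the field, and let $H'$ be the part of $K$ at times up to $t$. By
\eqref{eq:parity}, $K$ is a function of $\alpha\oplus\beta$, the remaining
coins, and the $N_s$. Therefore $\alpha$ is independent of $K$, and so is
$\beta$.

A patch $W\ne V$ omits an end of the path, and at time $t$ its past contains
only vertices of $W$. So $P^-(W)$ consists of a part $G$ of $H'$ and at most
one of $\alpha,\beta$. Since $(G,P^+(W))$ is part of $K$, that one bit can be
dropped from the conditioning:
\begin{equation}
\label{eq:drop}
S(W)=\Prob\big(P^+(W)\,\big|\,G\big).
\end{equation}
All these states are thus functions of $H'$. But $H'$ is independent of
$(\alpha,\beta,N_{t+h})$, and hence of
$X(0,t+h)=\alpha\oplus\beta\oplus N_{t+h}$. On the other hand, $H$ supplies the
guess $\alpha\oplus\beta$, which is wrong with probability $\eta<1/2$. So the
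states are not sufficient, and by Lemma \ref{lem:criterion} they do not
determine $S(V)$.

If $h=1$, then $F$ is a function of $\alpha$, $\beta$, and the coins and $N_s$
later than $t$. It is then independent of $H'$, and \eqref{eq:drop} is
constant.
\end{proof}

The case $c=h=1$ refutes both Lemma 2 and Theorem 3 of \citet{Shalizi}. It does
so under the mutual-information definition of sufficiency as well, since the
states carry no information while $I[F;H]>0$. The argument given there knows
that each state screens its own past cone from its own future cone. It
assembles these facts into one influence diagram, and then applies
d-separation. But d-separation implies independence only when the joint law
factorizes according to the diagram, and the separate screening relations do
not ensure this.

The obvious adjustments do not help. Strict positivity holds when $\eta>0$,
since every finite pattern then has positive probability. Truncating the cones
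or overestimating $c$ leaves the proof unchanged. One might instead move the
apex from the past cone to the future cone, a convention allowed by
\citet{LICORS}. The past cone of $\pt{v}{t+1}$ then meets time $t$ in a ball of
radius $c$, and the same proof applies with $h=2$.

\subsection{Composition of Global Predictors from Balls}

Theorem \ref{thm:false} shows that balls of radius less than $ch$ cannot in
general predict $h$ steps ahead. Radius $ch$ is enough.

\begin{theorem}[Global Prediction]
\label{thm:global}
Suppose the field has local dynamics. Fix $h\ge1$, let
$B_v=\{u: d(u,v)\le ch\}$, and let $Z=(S(B_v))_{v\in V}$.
\begin{enumerate}
\item[(a)] $Z$ is sufficient for predicting $F_h$ from $H$.
\item[(b)] If the dynamics have memory $h$, then $Z$ is sufficient for the
  entire future $F$, and so determines the global causal state.
\end{enumerate}
For every $c$ and $h$, both statements become false if the radius is reduced.
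\end{theorem}

\begin{proof}
Take $p=\pt{v}{t+\tau}$ with $1\le\tau\le h$. Let $U$ be the configuration on
the points $q\prec p$ which are later than $t$. Every point
$\pt{u}{s}\preceq p$ satisfies
\[
d(u,v)\le ch+c(t-s).
\]
If $s>t$, then $u\in B_v$, so the point lies in the future of $B_v$. If
$s\le t$, then $u$ is within distance $c(t-s)$ of $B_v$, so the point lies in
the past of $B_v$.

Iterating \eqref{eq:local} therefore expresses $(U,X(p))$ as a function of
$P^-(B_v)$ and of noise independent of $H$. So $\Prob(U,X(p)|H)$ is a function
of $P^-(B_v)$, and by Lemma \ref{lem:criterion} it equals
$\Prob(U,X(p)|P^-(B_v))$. This is a marginal of $S(B_v)$, because $(U,X(p))$ is
part of $P^+(B_v)$. As $Z$ is a function of $H$, the lemma gives
\begin{equation}
\label{eq:family}
H\indep (U,X(p))\mid Z .
\end{equation}
Consequently
\begin{equation}
\label{eq:kernel}
\Prob(X(p)|H,F_{\tau-1})=\Prob(X(p)|H,U)=\Prob(X(p)|Z,U).
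\end{equation}
The first equality holds because $X(p)$ is a function of $(H,U,\xi_p)$, where
$U$ is part of $F_{\tau-1}$ and $\xi_p$ is independent of $(H,F_{\tau-1})$. The
second follows from \eqref{eq:family}, by \eqref{eq:chain} and \eqref{eq:doob}.

Given $(H,F_{\tau-1})$, the values at time $t+\tau$ are independent, since
their noises are. Their joint conditional law is thus the product over $v$ of
the laws \eqref{eq:kernel}, and this is a function of $(Z,F_{\tau-1})$. By
Lemma \ref{lem:criterion},
\[
H\indep X(\cdot,t+\tau)\mid Z,F_{\tau-1}\qquad(1\le\tau\le h).
\]
The chain rule \eqref{eq:chain} combines these into $H\indep F_h\mid Z$, which
is (a).

With memory $h$, the future $F$ is a function of $F_h$ and of the noises later
than $t+h$, which are independent of $(H,F_h)$. So $\Prob(F|H)$ is a function
of $\Prob(F_h|H)$, and hence of $Z$. This is (b).

Finally, in the parity field no ball of radius less than $ch$ is the whole
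path, so Theorem \ref{thm:false} gives the last assertion.
\end{proof}

In particular, for a nearest-neighbor cellular automaton, deterministic or
probabilistic, the causal states of the closed neighborhoods predict the whole
future optimally. This holds on any countable graph and for any initial
distribution.

\section{Composition for Generic Discrete Fields}
\label{sec:generic}

It remains to ask what can be said for the single-vertex states themselves. The
parity field depends on an exact cancellation, and in a finite family of
parameters such cancellations are exceptional. The proof below borrows the
polynomial argument used to show that almost all Bayesian networks are faithful
\citep{Meek}.

Let the graph be finite and connected, the alphabet finite, and time indexed by
$\mathbb{Z}$. Fix $m\ge1$. Suppose that at every time $s$, given all earlier
values, the $X(v,s)$ are independent with laws $\theta_v(\cdot|y)$. Here $y$ is
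the configuration on the points $q\prec\pt{v}{s}$ at times $s-m,\dots,s-1$. The
strictly positive rules $\theta$ form a finite product of open simplices, which
carries Lebesgue measure.

\begin{theorem}[Generic Composition]
\label{thm:generic}
For almost every $\theta$, the local causal states $(S(v))_{v\in V}$ are
sufficient for predicting $F$ from $H$.
\end{theorem}

\begin{proof}
Let $D$ be the diameter of the graph. The cone $L^-(v)$ contains the entire
field up to time $t-D$. Condition on that part, multiply the transition
probabilities at times $t-D+1,\dots,t+1$, and sum over the unobserved values.
This gives
\[
\Prob\big(X(v,t+1)=x\,\big|\,L^-(v)\big)=\pi_v(x|\ell;\theta),
\]
where $\ell$ is the finite part of $L^-(v)$ later than $t-D-m$, and $\pi_v$ is
a ratio of polynomials in $\theta$ with positive denominator.

Suppose $\ell$ and $\ell'$ differ at $\pt{v}{t-j}$ for some $0\le j<m$, and let
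$x$ be the value of $\ell$ there. Consider the rule under which every vertex
repeats its own value from $j+1$ steps earlier with probability $2/3$, and
otherwise chooses uniformly among the other letters. For this rule
$\pi_v(x|\ell;\theta)=2/3$ and $\pi_v(x|\ell';\theta)\le1/3$. So the difference
of these two rational functions is not identically zero, and it vanishes only
on a null set of rules.

Discard the finitely many null sets arising from the triples $(v,\ell,\ell')$.
For any remaining rule, $S(v)$ determines $X(v,t-m+1),\dots,X(v,t)$. The local
states together then determine the last $m$ configurations of the network, and
$\Prob(F|H)$ is a function of those. Lemma \ref{lem:criterion} completes the
proof.
\end{proof}

Composition holds here because the local states jointly discard nothing from
the last $m$ configurations. The theorem gives no assurance for a specific rule
whose states do compress them.

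\section{Conclusion}

Local causal states are minimal sufficient statistics for their own future
light-cones, and the tower property is all that is needed to see it. They are
not in general sufficient for the future of the network, so the Global
Prediction theorem of \citet{Shalizi} must be changed before it can be proved.
Its conclusion holds for generic discrete rules. For arbitrary local dynamics
of speed $c$ and memory $h$, it holds once vertices are replaced by balls of
radius $ch$, and no smaller radius works in general. The transition, Markov and
reconstruction results of that paper have not been examined here.

\end{document}
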